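# On the Gradient Complexity of Private Optimization with Quantum Oracles

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine, up to logarithmic factors, how many first order oracle calls differentially private convex optimization needs when the dataset can be queried in superposition. For Lipschitz convex losses in dimension $d$ and excess empirical risk $\alpha$, the answer is $\tilde\Theta(\sqrt d/\alpha)$, in every dimension and with or without smoothness.

The lower bound assumes only that the output is $(\epsilon,\delta)$-private, and it holds even if a query returns an entire record. Without privacy, $O(1/\alpha^2)$ queries suffice. Thus the dimension dependent penalty that Menart and Nikolov proved for classical private optimizers survives quantum queries in full. We know of no earlier quantum query lower bound derived from differential privacy.

Classical proofs trace the output to a record that the algorithm has read, a notion with no quantum meaning. We replace it with a general inequality. After $Q$ quantum queries to $n$ exchangeable records, the output distinguishes a random one of them from a held-out record with advantage at most $4Q/n$.

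The matching upper bound combines a quantum implementation of the Gaussian mechanism with a momentum method analyzed through conservation of entropy. It shows that the other classical cost, the sampling term $1/\alpha^2$, disappears.

## 1 Introduction

In empirical risk minimization (ERM), an optimizer receives convex $L$-Lipschitz losses $\ell_1,\dots,\ell_n$ and a convex set $\mathcal W\subset\mathbb R^d$ of diameter at most $B$. It must find a point of $\mathcal W$ at which $\mathcal L(w)=\frac1n\sum_i\ell_i(w)$ is within $\alpha$ of its minimum. Its running time is the number of times it evaluates a loss and a subgradient. We take $B=L=1$ in this discussion. Stochastic gradient descent (SGD) then needs $O(1/\alpha^2)$ evaluations, however large $n$ and $d$ are.

Under $(\epsilon,\delta)$-differential privacy (DP), the best achievable risk is of order $\alpha^*_{\epsilon,\delta}=BL\sqrt{d\log(1/\delta)}/(n\epsilon)$ [BST14]. Much work has gone into reaching it quickly [FKT20, AFKT21, KLL21, CJJ+23]. Menart and Nikolov [MN25] showed that privacy also costs time. Even for smooth losses, every classical private optimizer makes
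$$\tilde\Omega\Big(\frac{\sqrt d}{\alpha}+\min\Big\{\frac1{\alpha^2},n\Big\}\Big)\tag{1}$$
oracle calls. The second term is the cost of sampling. The first is the cost of privacy: an accurate algorithm that reads too few records can be traced to one of them.

**Quantum oracles.** This explanation depends on what it means to read a record. A quantum algorithm touches all records with one query, and it can later erase what it learned. It can also spread its queries thinly over the data. For example, $Q$ quantum queries yield guesses for all $n$ input bits with advantage about $\sqrt{Q/n}$ each [vD98], whereas classical queries give average advantage $Q/n$. Weak dependence on every record is what privacy asks for, so the cost of privacy might be an artifact of classical access.

The hard instance of [MN25] gives a further reason for doubt. It hides the informative records among zeros, and Grover search finds them quadratically faster. We ask which terms of (1) remain under quantum access.

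### 1.1 Results

**Theorem 1.** *There are universal constants $c,C>0$ for which the following holds. Let $\epsilon\in(0,1]$, $\delta\in(0,1/n]$, $n\ge2$, and*
$$C\,\alpha^*_{\epsilon,\delta}\log^{9/4}(BL/\alpha)\le\alpha\le cBL .$$
*For every $\beta\in[0,\infty]$, the quantum gradient complexity of $\alpha$-accurate $(\epsilon,\delta)$-DP ERM with convex, $L$-Lipschitz, $\beta$-smooth losses is*
$$\tilde\Theta\big(BL\sqrt d/\alpha\big).$$
*The hidden factors are polylogarithmic in $d$, $BL/\alpha$ and $1/\delta$.*

**Linear loss, any private optimizer.** The lower bound (Theorem 2) uses linear losses and does not restrict the design of the algorithm. It recovers the first term of (1) with no loss, and it tolerates $\delta$ as large as a constant times $1/(\alpha n)$. It extends to stochastic convex optimization (SCO) and to the release of one-way marginals.

**Tracing quantum algorithms.** The main tool (Lemma 3) concerns neither optimization nor privacy. It implies that a learner making $Q$ quantum queries to $n$ i.i.d. examples has expected generalization gap at most $4Q/n$. This holds for every hypothesis class and every loss with values in $[0,1]$, and a classical learner can attain $Q/n$. Lemma 4 uses this fact to turn fingerprinting attacks into quantum query lower bounds.

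**Non-smooth loss, quantum oracle.** The upper bound (Theorem 6) needs no smoothness and no relation between $d$ and $\alpha$. By (1), it is faster than every classical private optimizer when $\sqrt d/\alpha\ll\min\{1/\alpha^2,n\}$. Near the optimal risk it makes $\tilde O(\epsilon n)$ queries. We count queries only, and we have not optimized the logarithms.

### 1.2 Techniques

A fingerprinting argument finds a score whose sum over the records is large for every accurate output. Privacy makes each term small. Classically, only the $Q$ records that were read contribute to the sum. For quantum algorithms, Grover search suggests that $Q^2$ records might contribute, which would give only the square root of our lower bound.

We show that the right number is still $O(Q)$. We place the dataset and one held-out record in superposition, and let $\Pi_i$ exchange the held-out record with record $i$. Our progress measure is the norm of $\sum_i(I-\Pi_i)$ applied to the joint state. Although this operator has $n$ terms, its commutator with a query has norm at most 2. Its final size controls the sum of any bounded score. The score must not depend on a record's index, as the example of [vD98] shows. We therefore use a hard instance whose records are exchangeable.

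For the upper bound, we first show that $\tilde O(\lambda)$ expected queries suffice to sample $\mathcal N(\lambda\mu,I)$, where $\mu$ is an average of vectors of norm at most 1. This holds for every $\lambda>0$, including $\lambda\ll1$. We then need an optimizer whose Gaussian releases have small total $\lambda$. The total for noisy gradient descent is $\sqrt d/\alpha^2$, which is too large.

We use a method that keeps one momentum vector for each dyadic interval of time. Its noise is correlated with later gradients, so the usual SGD analysis does not apply. However, its updates preserve volume and barely increase an energy. Together these facts stop the noise from concentrating in the few momenta that are active at any time.

### 1.3 Related work

The closest work is the smooth lower bound of [MN25]. Blocki et al. [BFGM25] also use fingerprinting to show that privacy can rule out classical sublinear time. Fingerprinting entered DP through [BUV14, DSS+15]. Our score is a without-replacement analogue of the reweighted score in [KLSU19].

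Aaronson and Rothblum [AR19] relate DP to gentle measurement. Other work studies privacy amplification by quantum algorithms [ADK22], private counting on a quantum computer [MAB26], and two-party privacy [AK26].

Without privacy, quantum mean estimation has complexity $\tilde\Theta(\min\{\sqrt d/\alpha,1/\alpha^2\})$ [CHJ22]. Sidford and Zhang [SZ23] solve non-private, non-smooth stochastic optimization with $\tilde O(\min\{d^{3/2}/\alpha,\ d^{5/8}/\alpha^{3/2}\})$ quantum queries. No lower bound that ignores privacy can exceed $1/\alpha^2$.

Running an algorithm on a superposition of inputs comes from the adversary method [Amb02], and also underlies compressed oracles [Zha19]. Permutation symmetry is central to the index erasure bound of [AMRR11].

Our sampler adapts known components. These are Fourier estimation of a linear phase [Jor05, GAW19, CHJ22], Gaussian initial states [CGW25], and Poisson rejection sampling [BR05]. A related rejection step is used for private optimization in [GLL22]. The optimizer combines tree aggregation [DNPR10, CSS11] with volume preserving steps as in Hamiltonian Monte Carlo [DKPR87]. Its entropy argument follows a standard derivation of the second law of thermodynamics [ELV10].

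## 2 Preliminaries

**Notation.** Norms are Euclidean and logarithms are natural. We write $\Pi_{\mathcal W}$ for projection onto the compact convex set $\mathcal W$, and $\mathrm{clip}_b$ for projection onto $[-b,b]$. A minimizer of $\mathcal L$ on $\mathcal W$ is denoted $w^*$. Losses are convex and Lipschitz on all of $\mathbb R^d$. General $B,L$ are recovered by replacing $\alpha$ with $\alpha/(BL)$.

**Information theory.** Differential entropy is unchanged by a bijection that preserves Lebesgue measure. For random vectors $A_1,\dots,A_m\in\mathbb R^d$ with a joint density, subadditivity and the maximum entropy property of Gaussians give
$$\mathrm{Ent}(A_1,\dots,A_m)\le\frac d2\sum_j\log\frac{2\pi e\,\mathbb E\|A_j\|^2}{d}.\tag{2}$$
Equality holds for independent, centered, isotropic Gaussians.

**Differential privacy.** An algorithm $\mathcal A$ is $(\epsilon,\delta)$-DP if $\Pr[\mathcal A(S)\in E]\le e^\epsilon\Pr[\mathcal A(S')\in E]+\delta$ for every event $E$ and all $S,S'$ differing in one record. We use three facts about zero concentrated DP (zCDP) from [BS16]:

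- Adding $\mathcal N(0,I)$ to a function of sensitivity $\Delta$ is $(\Delta^2/2)$-zCDP.
- zCDP parameters add under adaptive composition.
- $\rho$-zCDP implies $(\rho+2\sqrt{\rho\log(1/\delta)},\delta)$-DP.

**Quantum first order oracles.** Let $g_i(w)\in\partial\ell_i(w)$ be a measurable choice of subgradient. The oracle is the unitary
$$|i,w,y\rangle\mapsto|i,w,y+(\ell_i(w),g_i(w))\rangle,$$
together with its inverse and controlled versions. As in the classical model, we ignore finite precision. Between queries, the algorithm may apply any data independent operation to any workspace. It may measure, and use the outcomes to decide when to stop. Its output is classical, and only the output must be private.

The lower bound allows more general queries. For records $x_1,\dots,x_n$, a query may be any unitary
$$\sum_{j=1}^n|j\rangle\langle j|\otimes\mathsf O_{x_j},\tag{3}$$
where $\mathsf O_x$ is a unitary on the remaining registers that depends only on $x$. This includes the first order oracle and the oracle that returns the whole record.

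For the upper bound we use the scalar case of optimal Hamiltonian simulation.

**Fact** [LC19, GSLW19]. *For $t>0$ and $\eta\in(0,1/2)$, there is a circuit that makes $O(t+\log(1/\eta))$ controlled calls to a unitary $\mathsf U$ and its inverse, with the following property. Whenever $\langle0|\mathsf U|0\rangle=m\in[-1,1]$, it maps $|0\rangle$ to within distance $\eta$ of $e^{\mathrm itm}|0\rangle$.*

**Runtime characterization.** An algorithm is $\alpha$-accurate for a class of instances if its output $W\in\mathcal W$ satisfies $\mathbb E\mathcal L(W)-\mathcal L(w^*)\le\alpha$ on each of them. Its running time is its largest expected number of queries over the class. The gradient complexity is the smallest running time of an accurate private algorithm.

## 3 Linear optimization with private quantum optimizers

**Theorem 2.** *Let $\mathcal W$ be the unit ball, and associate with each record $x\in\{\pm1\}^d$ the loss $\ell_x(w)=-\langle w,x\rangle/\sqrt d$. Let $1/n\le\alpha\le2^{-15}$, $\epsilon\ge0$ and $\delta\le2^{-21}/(\alpha n)$. Every $\alpha$-accurate $(\epsilon,\delta)$-DP algorithm with queries of the form (3) has running time*
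$$Q=\Omega\Big(\min\Big\{n,\ \frac{\sqrt d}{\alpha\sqrt{\epsilon+\log(2\alpha n)}}\Big\}\Big).$$

Linear losses are $\beta$-smooth for every $\beta$, and the hypotheses of Theorem 1 imply $n\ge BL\sqrt d/\alpha$. So Theorem 2 gives the lower bound of Theorem 1. Two further consequences follow, up to changes in the constants.

*Marginals.* Suppose $\hat\mu$ estimates the average record $\bar x$ with $\mathbb E\|\hat\mu-\bar x\|\le\alpha\sqrt d$. The unit vector $W$ in the direction of $\hat\mu$ satisfies $\|\bar x\|-\langle W,\bar x\rangle\le2\|\hat\mu-\bar x\|$. The bound therefore applies to releasing $d$ marginals with root mean square error $\alpha$.

*DP-SCO.* Let $\epsilon\le1$, and consider an algorithm that uses $n$ samples and has excess population risk $\alpha$ on every distribution. Given $2n$ records, run it on $n$ records drawn with replacement. This solves ERM with the same risk and number of queries. It is $(3\epsilon,2e^{3\epsilon}\delta)$-DP by [BNSV15, Lemma 4.14], so the bound applies here too.

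### 3.1 Proof of Theorem 2

**Bounding the correlation obtained.** The first lemma makes no privacy assumption.

**Lemma 3.** *Let $X_0,X_1,\dots,X_n$ be exchangeable random variables on a finite set. Let $W$ be the output of an algorithm that makes at most $q$ queries of the form (3) to $(X_1,\dots,X_n)$. For every measurable $f$ with values in $[-1,1]$,*
$$\Big|\sum_{i=1}^n\mathbb E\big[f(W,X_i)-f(W,X_0)\big]\Big|\le8q.$$

Equivalently, for a uniformly random index $i$, the pairs $(W,X_i)$ and $(W,X_0)$ are within total variation distance $4q/n$. An algorithm that outputs $q$ distinct records can make the sum equal to $2q$, so only the constant can be improved.

*Proof.* Defer all measurements, so that $W$ is the outcome of a final projective measurement. Let $P$ be the joint law of the records. Add record registers $0,\dots,n$, and consider the joint state
$$\Psi=\sum_{x_0,\dots,x_n}\sqrt{P(x_0,\dots,x_n)}\ |x_0,\dots,x_n\rangle\otimes\psi(x_1,\dots,x_n),$$
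where $\psi$ is the current state of the algorithm. Let $\Pi_i$ exchange record registers $0$ and $i$, and set
$$K=\sum_{i=1}^n(I-\Pi_i).$$
By exchangeability, $K\Psi=0$ at the start. Operations between queries do not act on the record registers, so they preserve $\|K\Psi\|$.

A query acts on the joint space as $O=\sum_j|j\rangle\langle j|\otimes O_j$, where $O_j$ applies $\mathsf O_{x_j}$ controlled on record register $j$. Both $O$ and $K$ are block diagonal in the query index $j$. For $i\ne j$, the operators $\Pi_i$ and $O_j$ act on disjoint registers and commute. Hence
$$KO-OK=\sum_j|j\rangle\langle j|\otimes(O_j\Pi_j-\Pi_jO_j),$$
which has operator norm at most 2. Each query thus increases $\|K\Psi\|$ by at most 2, and the final state satisfies
$$\|K\Psi\|\le2q.\tag{4}$$

Let $A$ be the observable that measures the output $w$ and record register $0$, and reports $f(w,x_0)$. Then $\|A\|\le1$, and
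$$\mathbb Ef(W,X_0)=\langle\Psi,A\Psi\rangle,\qquad\mathbb Ef(W,X_i)=\langle\Pi_i\Psi,A\Pi_i\Psi\rangle.$$
Put $\Phi_i=(I-\Pi_i)\Psi$, so that $\sum_i\Phi_i=K\Psi$. Substituting $\Pi_i\Psi=\Psi-\Phi_i$ gives
$$\sum_{i=1}^n\mathbb E\big[f(W,X_i)-f(W,X_0)\big]=-2\,\mathrm{Re}\langle\Psi,AK\Psi\rangle+\sum_{i=1}^n\langle\Phi_i,A\Phi_i\rangle.$$
Since $(I-\Pi_i)^2=2(I-\Pi_i)$, we have $\sum_i\|\Phi_i\|^2=2\langle\Psi,K\Psi\rangle$. Each of the two terms on the right is therefore at most $2\|K\Psi\|$ in absolute value. The claim follows from (4). ∎

Privacy lets us replace the maximum of a score by its typical size on a held-out record. The next lemma does this and also handles random running times.

**Lemma 4.** *Let $X_0,\dots,X_n$ take values in a finite set and be exchangeable conditionally on a random variable $U$. Let $W$ be the output of an $(\epsilon,\delta)$-DP quantum algorithm on $S=(X_1,\dots,X_n)$. Set $W'=W$ if the algorithm makes at most $q$ queries, and $W'=0$ otherwise. Let $f_U(w,x)$ be a score with $|f_U|\le M$, $f_U(0,\cdot)=0$, and $\Pr[|f_U(W,X_0)|>\tau]\le p$. Then*
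$$\sum_{i=1}^n\mathbb E\big[f_U(W',X_i)-f_U(W',X_0)\big]\le8q\tau+nM(2e^\epsilon p+\delta).$$

*Proof.* Let $S^{(i)}$ be $S$ with $X_i$ replaced by $X_0$. The triples $(U,S^{(i)},X_i)$ and $(U,S,X_0)$ have the same law. Apply privacy to $S$ and $S^{(i)}$ with $U,X_0,\dots,X_n$ fixed, and then average. This gives
$$\Pr[|f_U(W,X_i)|>\tau]\le e^\epsilon p+\delta.$$
The tail bounds for $X_i$ and $X_0$ remain true with $W'$ in place of $W$, because $f_U(0,\cdot)=0$. Replacing $f_U$ by $\mathrm{clip}_\tau f_U$ therefore changes the sum by at most $nM(p+e^\epsilon p+\delta)$.

The output $W'$ can be produced with at most $q$ queries. Lemma 3, applied conditionally on $U$, bounds the clipped sum by $8q\tau$. ∎

**Hard problem instance.** Let $k$ be the smallest integer with $k\ge2^{13}\alpha n$ and $k\equiv n\pmod2$. The assumptions on $\alpha$ give
$$k+1\le2^{14}\alpha n\le n/2.$$
We generate the $d$ coordinates of $X_0,\dots,X_n\in\{\pm1\}^d$ independently. For coordinate $j$, draw $U_j$ uniformly from the $k$ values $\{-k+1,-k+3,\dots,k-1\}$. Then draw $(X_{0,j},\dots,X_{n,j})$ uniformly from the sign vectors with sum $U_j$. The records are exchangeable given $U$.

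The dataset is $S=(X_1,\dots,X_n)$. With $V=\sum_{i=1}^nX_i=U-X_0$, the excess risk of $w$ equals
$$\frac{\|V\|-\langle w,V\rangle}{n\sqrt d}.\tag{5}$$

**Proof notation.** Write $m(u)=u/(n+1)$ and $\omega(u)=1-u^2/(k+1)^2$. For $x\in\{\pm1\}$, define
$$\phi(u,x)=\omega(u)\,\frac{x-m(u)}{1-m(u)^2}=\frac{\omega(u)\,x}{1+x\,m(u)}.$$
The score of a record $x\in\{\pm1\}^d$ is $f_U(w,x)=\sum_jw_j\,\phi(U_j,x_j)$.

Since $|m(U_j)|\le1/2$, we have $|\phi|\le2$, and so $|f_U|\le2\sqrt d$ on the unit ball. Since $m(U_j)$ is the average of coordinate $j$ over all $n+1$ records,
$$\sum_{i=0}^nf_U(w,X_i)=0\quad\text{for all }w.\tag{6}$$
Let $\Gamma=\sqrt d/(k+1)$ and $q=1024Q$, and define $W'$ as in Lemma 4.

**Bounding the correlation needed.**

**Lemma 5.** *For an $\alpha$-accurate algorithm with running time $Q$,*
$$\sum_{i=1}^n\mathbb E\big[f_U(W',X_i)-f_U(W',X_0)\big]\ge n\Gamma/16.$$
*Moreover, $\Pr[|f_U(W,X_0)|>8\Gamma+r]\le2e^{-r^2/8}$ for every $r>0$.*

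*Proof.* Fix a coordinate $j$ and a value $v\in\{-k,-k+2,\dots,k\}$. For $x\in\{\pm1\}$ with $|v+x|\le k-1$,
$$\Pr[V_j=v,\ X_{0,j}=x]=\frac{1+x\,m(v+x)}{2k}\in\Big[\frac1{4k},\frac3{4k}\Big].$$
At least one sign $x$ meets this condition, so $k\Pr[V_j=v]\in[1/4,3/2]$. A sign that fails it has probability zero and has $\omega(v+x)=0$. In all cases, then,
$$\mathbb E\big[\phi(U_j,X_{0,j})\,\mathbf 1\{V_j=v\}\big]=\frac{\omega(v+1)-\omega(v-1)}{2k}=-\frac{2v}{k(k+1)^2}.$$

Given $S$, the coordinates of $X_0$ are independent, and the law of $X_{0,j}$ depends only on $V_j$. The algorithm's execution is also independent of $X_0$ given $S$. Consequently,
$$\mathbb E[f_U(W,X_0)\mid S,W]=-\frac{2}{(k+1)^2}\langle W,DV\rangle,\tag{7}$$
where $D$ is a diagonal matrix determined by $V$, with entries in $[1/2,4]$. The same identity holds for $W'$.

Since $\|V\|\le k\sqrt d$, the conditional mean (7) is at most $8\Gamma$ in absolute value. Given $S$ and $W$, the score is a sum of independent terms in $[-2|W_j|,2|W_j|]$. Hoeffding's inequality gives the tail bound.

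For the first claim, note that $\sum_v|v|\ge k(k+1)/2$, so $\mathbb E|V_j|\ge(k+1)/8$. Hence
$$\mathbb E\|V\|\ge\mathbb E\|V\|_1/\sqrt d\ge(k+1)\sqrt d/8\ge1024\,\alpha n\sqrt d.$$
On every dataset, Markov's inequality shows that more than $q$ queries are made with probability at most $1/1024$. Accuracy and (5) now give
$$\mathbb E\big[\|V\|-\langle W',V\rangle\big]\le\alpha n\sqrt d+\frac{\mathbb E\|V\|}{1024}\le\frac{\mathbb E\|V\|}{512}.$$

Let $\hat V$ be a unit vector with $V=\|V\|\hat V$. Then $\|V\|\,\|W'-\hat V\|^2\le2(\|V\|-\langle W',V\rangle)$, and Cauchy–Schwarz yields
$$\mathbb E\big[\|V\|\,\|W'-\hat V\|\big]\le\mathbb E\|V\|/16.$$
It follows that
$$\mathbb E\langle W',DV\rangle\ge\tfrac12\mathbb E\|V\|-4\,\mathbb E\big[\|V\|\,\|W'-\hat V\|\big]\ge\tfrac14\mathbb E\|V\|.$$
By (7), $\mathbb Ef_U(W',X_0)\le-\Gamma/16$. By (6), the sum in the lemma equals $-(n+1)\,\mathbb Ef_U(W',X_0)$. ∎

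**Completing the proof of Theorem 2.** Choose $r^2=8(\epsilon+\log(512(k+1)))$. Apply Lemma 4 with
$$\tau=8\Gamma+r,\qquad M=2\sqrt d,\qquad p=\frac{e^{-\epsilon}}{256(k+1)}.$$
Since $\delta\le1/(128(k+1))$, its error term is at most $n\Gamma/32$. Comparing with Lemma 5 gives $8q(8\Gamma+r)\ge n\Gamma/32$. Therefore
$$Q=\Omega(\min\{n,\ n\Gamma/r\}).$$
The theorem follows from $k+1\le2^{14}\alpha n$. ∎

## 4 Non-smooth optimization with quantum oracles

The following theorem supplies the upper bound of Theorem 1.

**Theorem 6.** *Let $B=L=1$, $\epsilon\in(0,1]$ and $\alpha,\delta\in(0,1/2]$. There is a quantum algorithm that is $\alpha$-accurate for all convex Lipschitz losses and has running time*
$$O\Big(\frac{\sqrt d}{\alpha}\,\log^5\frac1\alpha\ \log^{3/2}\frac{d}{\alpha\delta}\Big).$$
*For a universal constant $C$, it is $(\epsilon,\delta)$-DP whenever $\alpha\ge C\alpha^*_{\epsilon,\delta}\log^{9/4}(1/\alpha)$.*

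We remove the constraint by setting $F=\mathcal L+\mathrm{dist}(\cdot,\mathcal W)$. This function is convex and 2-Lipschitz, and
$$F(w)\ge\mathcal L(\Pi_{\mathcal W}w)\ge F(w^*).$$
Let $g(w)$ be $\frac1n\sum_ig_i(w)$ plus a fixed measurable subgradient of the distance function. Then $g(w)\in\partial F(w)$ and $\|g(w)\|\le2$.

For $T=2^{H-1}$, arrange the dyadic subintervals of $\{1,\dots,T\}$ in a binary tree whose root has depth 0. Each time lies in $H$ intervals. If $J$ is a right child, let $J^-$ be its sibling. Otherwise let $J^-=\emptyset$.

> **Algorithm 1** (one epoch).
>
> *Input:* $y\in\mathcal W$, $\gamma\in(0,1)$, and $T=2^{H-1}\ge1/\gamma^2$.
>
> 1. Set $h=1/(T\sqrt\gamma)$ and draw $w_0\sim\mathcal N(y,\frac{\gamma^2}{d}I)$.
> 2. For $t=1,\dots,T$:
>    - For each dyadic $J$ that starts at $t$, release
>    $$Y_J=\xi_J-h\,\mathrm{depth}(J)\sum_{s\in J^-}g(w_s),$$
>    where $\xi_J\sim\mathcal N(0,\frac\gamma dI)$ is fresh noise.
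>    - Set $w_t=w_{t-1}+h\sum_{J\ni t}Y_J$.
> 3. Output $y^+=\Pi_{\mathcal W}(\bar w)$, where $\bar w=\frac12w_T+\frac1{2T}\sum_{t=0}^{T-1}w_t$.

The implementation will sample each $Y_J$ directly, without computing $g$ or $\xi_J$.

### 4.1 Proof of Theorem 6

**Bounding the error.**

**Lemma 7.** *Algorithm 1 satisfies*
$$\mathbb E\mathcal L(y^+)-\mathcal L(w^*)\le\Big(1-\frac1{14\sqrt H}\Big)\big(\mathcal L(y)-\mathcal L(w^*)\big)+7H\gamma.$$

*Proof.* Let $\Delta_t=\mathbb EF(w_t)-F(w^*)$. For the analysis, draw all the $\xi_J$ in advance and define the momenta
$$z_J^t=\xi_J-h\sum_{s\in J,\ s\le t}g(w_s).$$
For $s<t$, exactly one interval $J\ni t$ has $s\in J^-$. The intervals that contain both $s$ and $t$ are the $\mathrm{depth}(J)$ proper ancestors of this $J$. Hence
$$v_t:=\sum_{J\ni t}Y_J=\sum_{J\ni t}z_J^{t-1}.$$
Step $t$ thus consists of two successive updates:
$$w\leftarrow w+h\sum_{J\ni t}z_J,\qquad\text{then}\qquad z_J\leftarrow z_J-h\,g(w)\ \text{ for all }J\ni t.\tag{8}$$

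*Energy.* By convexity, step $t$ increases $F(w)$ by at most $h\langle g(w_t),v_t\rangle$. It changes $\frac12\sum_J\|z_J\|^2$ by exactly
$$-h\langle g(w_t),v_t\rangle+\tfrac12Hh^2\|g(w_t)\|^2.$$
So $F(w)+\frac12\sum_J\|z_J\|^2$ increases by at most $2Hh^2$ per step. Let $r_J^t=\mathbb E\|z_J^t\|^2/\gamma$, so that $r_J^0=1$. Since $h^2T\le\gamma$,
$$\frac\gamma2\sum_J(r_J^t-1)\le\Delta_0-\Delta_t+2H\gamma.\tag{9}$$

*Entropy.* Each update in (8) translates some coordinates by a measurable function of the others. It is therefore a bijection that preserves Lebesgue measure, even when $g$ is discontinuous. So the joint entropy of $w_t-y$ and all the $z_J^t$ does not depend on $t$. Inequality (2) is an equality at $t=0$, and at time $t$ it gives
$$\sum_J\log r_J^t\ge-\log\frac{\mathbb E\|w_t-y\|^2}{\gamma^2}.$$
By the triangle inequality,
$$(\mathbb E\|w_t-y\|^2)^{1/2}\le\gamma+hTH(\sqrt\gamma+2hT)\le4H/\gamma.$$
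Thus $\sum_J\log r_J^t\ge-2\log(4HT)\ge-4H$. Combining this with (9),
$$\frac\gamma2\sum_J\big(r_J^t-1-\log r_J^t\big)\le\Delta_0-\Delta_t+4H\gamma.$$

For $r>0$ we have $r-1-\log r\ge\max\{0,r/2-1\}$, so any summands may be discarded. Define
$$e_t=\Delta_0-\Delta_t+5H\gamma\ge0.$$
For every fixed family $\mathcal J$ of at most $H$ intervals, we obtain
$$\sum_{J\in\mathcal J}\mathbb E\|z_J^t\|^2\le4e_t.\tag{10}$$
Let $p_t$ be the momentum of the root. Then (10) gives $\mathbb E\|p_t\|^2\le4e_t$ and $\mathbb E\|v_t\|^2\le4He_{t-1}$.

*Progress.* Since $h\,g(w_t)=p_{t-1}-p_t$, convexity and summation by parts give
$$\begin{aligned}h\sum_{t=1}^T\big(F(w_t)-F(w^*)\big)&\le\sum_{t=1}^T\langle p_{t-1}-p_t,\,w_t-w^*\rangle\\&=\langle p_0-p_T,\,w_0-w^*\rangle+h\sum_{t=1}^T\langle p_{t-1}-p_T,\,v_t\rangle.\end{aligned}$$
Here $p_0$ is centered and independent of $w_0$, and $\mathbb E\|w_0-w^*\|^2\le2$. Let $\bar e=\frac12e_T+\frac1{2T}\sum_{t=0}^{T-1}e_t$. Take expectations, divide by $hT=\gamma^{-1/2}$, and apply Cauchy–Schwarz:
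$$\begin{aligned}\frac1T\sum_{t=1}^T\Delta_t&\le\sqrt{8\gamma e_T}+\frac{4\sqrt H}{T}\sum_{t=1}^T\big(e_{t-1}+\sqrt{e_{t-1}e_T}\big)\\&\le2\gamma+e_T+\frac{\sqrt H}{T}\sum_{t=1}^T(6e_{t-1}+2e_T)\\&\le2\gamma+12\sqrt H\,\bar e.\end{aligned}$$

We also have $\frac1T\sum_{t=1}^Te_t\le2\bar e$. Averaging the identity $\Delta_0=\Delta_t+e_t-5H\gamma$ over $t=1,\dots,T$ now gives $\Delta_0\le14\sqrt H\,\bar e$. By Jensen's inequality,
$$\mathbb EF(\bar w)-F(w^*)\le\Delta_0+5H\gamma-\bar e\le\Big(1-\frac1{14\sqrt H}\Big)\Delta_0+5H\gamma.$$
Finally, $\mathcal L(y^+)\le F(\bar w)$ and $\Delta_0\le\mathcal L(y)-\mathcal L(w^*)+2\gamma$. ∎

**Bounding the cost of a release.** The next bound has no additive constant. This matters when $d$ is small, because the number of releases can then exceed the query budget.

**Lemma 8.** *Suppose we have quantum query access to vectors $a_1,\dots,a_N\in\mathbb R^d$ of norm at most 1, with average $\mu$. For $\lambda>0$ and $\eta\in(0,1/2)$, one can sample from a law within total variation distance $\eta$ of $\mathcal N(\lambda\mu,I)$ using*
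$$O\Big(\lambda\log^{3/2}\frac{2+\lambda}{\eta}\Big)$$
*queries in expectation.*

*Proof.* Set
$$b=2\sqrt{\log(12(1+\lambda)/\eta)},\qquad c(x)=\frac1N\sum_j\mathrm{clip}_b\langle x,a_j\rangle.$$
A centered Gaussian $G$ of variance at most 1 satisfies
$$\mathbb E(|G|-b)_+^2\le\int_0^\infty4u\,e^{-(b+u)^2/2}\,du\le4e^{-b^2/2}.$$
So for $x\sim\mathcal N(0,\sigma^2I)$ with $\sigma\le1$,
$$\lambda\big(\mathbb E|c(x)-\langle x,\mu\rangle|^2\big)^{1/2}\le2\lambda e^{-b^2/4}\le\eta/6.\tag{11}$$

*Case $\lambda b>1$.* Prepare a register with wave function $\psi(x)\propto e^{-\|x\|^2}$, so that $|\psi|^2$ is the density of $\mathcal N(0,I/4)$. If we could multiply $\psi$ by $e^{\mathrm i\lambda\langle x,\mu\rangle}$, then a Fourier transform and a measurement would give exactly $\mathcal N(\lambda\mu,I)$. By (11), using the phase $e^{\mathrm i\lambda c(x)}$ instead changes the state by at most $\eta/6$.

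To apply this phase, define a unitary $\mathsf U_x$ on ancillas, controlled on $x$:

1. Prepare a uniform superposition over $j$ and query $a_j$.
2. Rotate a qubit so that its amplitude on $|0\rangle$ is $\mathrm{clip}_b\langle x,a_j\rangle/b$.
3. Undo step 1.

This takes two queries, and $\langle0|\mathsf U_x|0\rangle=c(x)/b$. The Fact in Section 2, with $t=\lambda b$, applies the phase to within $\eta/2$ for all $x$ simultaneously. The total error in the state, and hence in total variation, is at most $\eta$. The number of queries is $O(\lambda b+b^2)=O(\lambda b^3)$.

*Case $\lambda b\le1$.* Here a classical procedure suffices. Draw $x\sim\mathcal N(0,I)$ and perform a $\mathrm{Poisson}(2\lambda b)$ number of independent tests. Each test queries a uniformly random $a_j$ and fails with probability $(b-\mathrm{clip}_b\langle x,a_j\rangle)/(2b)$. Output $x$ if no test fails, and otherwise restart.

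Given $x$, the acceptance probability is $e^{-\lambda(b-c(x))}\ge e^{-2}$. The expected number of queries is therefore at most $2e^2\lambda b$.

Relative to $\mathcal N(0,I)$, the output density is proportional to $e^{\lambda c(x)}$, and the target density is proportional to $e^{\lambda\langle x,\mu\rangle}$. The latter function has expectation at least 1. So the total variation distance is at most
$$\mathbb E\big|e^{\lambda c(x)}-e^{\lambda\langle x,\mu\rangle}\big|\le\lambda\,\mathbb E\Big[|c(x)-\langle x,\mu\rangle|\big(e^{\lambda c(x)}+e^{\lambda\langle x,\mu\rangle}\big)\Big].$$
Both exponentials have $L^2$ norm at most $e$, because $\lambda\le\lambda b\le1$. By Cauchy–Schwarz and (11), the distance is at most $2e\eta/6\le\eta$. ∎

**Completing the proof of Theorem 6.** Let $j_0$ be the smallest positive integer with $100(2j_0+1)^{3/2}2^{-j_0}\le\alpha$. Set
$$\gamma=2^{-j_0},\qquad T=\gamma^{-2},\qquad H=2j_0+1,\qquad R=\lceil14\sqrt H\log(1/\gamma)\rceil.$$
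Then $H=O(\log(1/\alpha))$, $1/\gamma=O(H^{3/2}/\alpha)$ and $R=O(H^{3/2})$. Starting from a fixed point of $\mathcal W$, run $R$ epochs, each from the output of the previous one. We first suppose that all releases are exact. By Lemma 7, the expected excess risk is then at most $\gamma+98H^{3/2}\gamma$.

Only right children have releases that use the data. For such a $J$ at depth $j$, the vector $\sqrt{d/\gamma}\,Y_J$ is a known translate of a sample from $\mathcal N(\lambda_J\mu_J,I)$, where
$$\lambda_J=j2^{-j}\frac{\sqrt d}\gamma,\qquad\mu_J=-\frac1{n|J^-|}\sum_{s\in J^-}\sum_{i=1}^ng_i(w_s).$$
The points $w_s$ in this sum are determined by $w_0$ and earlier releases. There are $2^{j-1}$ right children at depth $j$, so within one epoch
$$\sum_J\lambda_J\le\frac{H^2\sqrt d}\gamma,\qquad\sum_J\lambda_J^2\le\frac{3d}{\gamma^2}.\tag{12}$$

Changing one loss moves $\mu_J$ by at most $2/n$. By (12), the exact algorithm is $\rho$-zCDP with $\rho=6Rd/(n\gamma)^2$. For large enough $C$, the hypothesis on $\alpha$ gives $\rho\le\epsilon^2/(9\log(2/\delta))$. The exact algorithm is then $(\epsilon,\delta/2)$-DP.

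Now implement each data dependent release by Lemma 8, with $\eta=\min\{\gamma,\delta/8\}/(RT)$. The output law changes by at most $\min\{\gamma,\delta/8\}$ in total variation. The excess risk is therefore at most $100H^{3/2}\gamma\le\alpha$. The additive privacy parameter is at most $\delta/2+(1+e^\epsilon)\delta/8\le\delta$.

By (12), the expected number of queries is
$$O\Big(\frac{RH^2\sqrt d}{\gamma}\log^{3/2}\frac d{\alpha\delta}\Big)=O\Big(\frac{H^5\sqrt d}{\alpha}\log^{3/2}\frac d{\alpha\delta}\Big).\qquad∎$$

**Remark (private proxy oracles).** Besides (1), [MN25] states a lower bound of $\tilde\Omega(\min\{\sqrt d/\alpha^2,d\})$ for non-smooth optimization through 1-zCDP messages about minibatches of gradients. Lemma 7 conflicts with that bound on their hard instance, in which all losses coincide. Take $d=\alpha^{-5}$ and $T=\tilde\Theta(\sqrt d/\alpha)$ with $T\ge2H\sqrt d/\gamma$. Each $Y_J$ is then a 1-zCDP function of $|J^-|$ gradients, and $\tilde O(\sqrt d/\alpha)$ gradients are used in total.

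Their proof has a gap in its Section 3.1. There the Johnson–Lindenstrauss lemma is applied, in their notation, to the vector $\Pi^\perp_{X,\mathcal S}\Pi^\perp_ZW$. This vector can lie in directions already known to be orthogonal to their hidden subspace $V$. For example, make one query at a random unit vector, and let $W$ be the normalized projection of that query onto $V^\perp$. Then $\mathcal S=\{0\}$, and the vector has norm close to 1 but no component in $V$. Their bound (1) does not rely on this step, and neither does any result above.
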